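\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{mathpazo}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\vspace{5pt}}

\begin{document}

\title{Obvious manipulations and the uniform rule:\\ a proof by halving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the division of a commodity among a variable population of agents with single-peaked preferences, Arribillaga and Bonifacio proved that \emph{efficiency}, the \emph{equal division guarantee}, \emph{consistency}, and \emph{non-obvious manipulability} characterize the uniform rule. We give a short, self-contained proof of their theorem. It rests on one three-agent construction, which halves the gap between two allotments.

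\bigskip
\noindent\emph{JEL classification:} D51, D63, D70.

\bigskip
\noindent\emph{Keywords:} uniform rule, consistency, obvious manipulations, equal division guarantee.
\end{abstract}

\section{Introduction}

Suppose that a divisible commodity must be shared in full, and that each agent has an ideal amount, their \emph{peak}, with welfare falling as consumption moves away from it in either direction. The best-known solution to this problem is the \emph{uniform rule} \citep{sprumont}. It gives agents their peaks, subject to a common ceiling when the commodity is scarce and to a common floor when it is abundant.

The classical characterizations of this rule use strategy-proofness \citep{sprumont,ching}. \citet{AB24} obtain one that uses only \emph{non-obvious manipulability}, the weaker incentive requirement of \citet{troyan}. Their other axioms are \emph{efficiency}; the \emph{equal division guarantee}, under which an agent whose peak is the equal share receives it; and \emph{consistency}, under which the departure of some agents with their allotments does not affect those who stay.

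The core of their proof shows that, under excess demand, an agent whose peak is below equal division is satiated. For this they add a group of agents large enough to move equal division below that peak. The newcomers' allotments are controlled through efficiency and specially designed, discontinuous preferences.\footnote{In Step 2 of \citet{AB24}, a newcomer with peak $\gamma>0$ ranks a fixed amount larger than $\gamma$ above every amount in $(0,\gamma)$. No continuous preference does so.} They then order the agents by their peaks and remove them one at a time, following \citet{sonmez}.

In this note, we prove the same theorem from the following observation. Suppose that two agents receive $a$ and $b$. Bring in a third agent whose peak is $\frac{a+b}{2}$, and raise the endowment by that amount. The newcomer asks for equal division and therefore gets it, so by consistency the first agent still gets $a$. Now let the second agent leave. We are back with two agents, and the gap between their allotments has been halved. By repetition, equal division comes arbitrarily close to $a$. If the first agent's peak lies on the same side of $a$ as $b$, that agent eventually prefers equal division to $a$, and asking for it is an obvious manipulation. Together with efficiency, this yields the formula of the uniform rule directly. There is no large auxiliary economy, no special preference, no distinction between low and high peaks, and no induction on the agents.

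The closest earlier result, apart from the theorem itself, is due to \citet{dagan}. Removing a continuity axiom from \citet{thomson}, he characterizes the uniform rule by efficiency, consistency for two-agent reductions, and the \emph{equal division lower bound}, which says that nobody prefers equal division to their allotment. Our first step derives this bound, but quoting such a characterization at that point would only relocate the difficulty, and we do not use it.\footnote{We rely on the stated results of \citet{dagan} for this comparison and have not compared his proof with ours line by line.}

Several ingredients are borrowed. The passage between non-obvious manipulability and the lower bound, in both directions, follows arguments in \citet[Theorems 1 and 2]{AB23} and \citet[Step 1]{AB24}. Enlarging an economy and then reducing it is a standard way to exploit consistency \citep{thomson}. An agent whose peak is equal division is used to link economies of consecutive sizes in an impossibility proof of \citet[Theorem 1]{AB25}. What we add is the repeated halving and the short proof that results from it.

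\section{Preliminaries}

The model is that of \citet{AB24}. The set of \textbf{potential agents} is $\mathbb{N}$, and $\mathcal{N}$ is the family of its nonempty finite subsets. A preference $R_i$ is a complete and transitive relation on $\mathbb{R}_+$, with strict part $P_i$. It is \textbf{single-peaked} if there is an amount $p(R_i)\in\mathbb{R}_+$ such that $x \mathrel{P_i} y$ whenever $y<x\leq p(R_i)$ or $p(R_i)\leq x<y$. We write $\mathcal{SP}$ for the set of these preferences.

An \textbf{economy} with agents $N\in\mathcal{N}$ is a pair $(R,\Omega)$ with $R\in\mathcal{SP}^N$ and $\Omega>0$. The set of such economies is $\mathcal{E}^N$, and the excess demand of $(R,\Omega)$ is $z(R,\Omega)=\sum_{j\in N}p(R_j)-\Omega$. A \textbf{rule} $\varphi$ selects, for every $N\in\mathcal{N}$ and $(R,\Omega)\in\mathcal{E}^N$, a vector $\varphi(R,\Omega)\in\mathbb{R}_+^N$ whose coordinates add up to $\Omega$.

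The first three axioms are imposed for all $N\in\mathcal{N}$ and $(R,\Omega)\in\mathcal{E}^N$. In each, $x$ stands for $\varphi(R,\Omega)$.

\medskip
\noindent\textbf{Efficiency:} If $z(R,\Omega)\geq0$, then $x_i\leq p(R_i)$ for all $i\in N$. If $z(R,\Omega)\leq0$, then $x_i\geq p(R_i)$ for all $i\in N$.

\medskip
\noindent\textbf{Equal division guarantee:} If $i\in N$ and $p(R_i)=\frac{\Omega}{|N|}$, then $x_i=\frac{\Omega}{|N|}$.

\medskip
\noindent\textbf{Consistency:} If $i\in S\subseteq N$ and $\sum_{j\in S}x_j>0$, then $\varphi_i\bigl(R_S,\sum_{j\in S}x_j\bigr)=x_i$, where $R_S=(R_j)_{j\in S}$.

\medskip

For the last axiom, fix $N\in\mathcal{N}$, $i\in N$, and $\Omega>0$. The \textbf{option set} of a report $R_i$ collects the amounts to which it may lead:
\[
O^\varphi(R_i,\Omega)=\bigl\{\varphi_i(R_i,R_{N\setminus\{i\}},\Omega)\ :\ R_{N\setminus\{i\}}\in\mathcal{SP}^{N\setminus\{i\}}\bigr\}.
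\]
A report $R_i'\in\mathcal{SP}$ is an \textbf{obvious manipulation} of $\varphi$ at $(R_i,\Omega)$ if
\begin{enumerate}[(i)]
\item $\varphi_i(R_i',R_{N\setminus\{i\}},\Omega)\mathrel{P_i}\varphi_i(R_i,R_{N\setminus\{i\}},\Omega)$ for some $R_{N\setminus\{i\}}\in\mathcal{SP}^{N\setminus\{i\}}$, and
\item every $x'\in O^\varphi(R_i',\Omega)$ satisfies $x'\mathrel{P_i}x$ for some $x\in O^\varphi(R_i,\Omega)$.
\end{enumerate}

\noindent\textbf{Non-obvious manipulability:} Whatever $N$, $i$, $R_i$, and $\Omega$ are, no report is an obvious manipulation of $\varphi$ at $(R_i,\Omega)$.

\medskip

The rule to be characterized is the following.

\medskip
\noindent\textbf{Uniform rule, $\boldsymbol{u}$:} Given $(R,\Omega)\in\mathcal{E}^N$ and $i\in N$,
\[
u_i(R,\Omega)=
\begin{cases}
\min\{p(R_i),\lambda\} & \text{if } z(R,\Omega)\geq0,\\
\max\{p(R_i),\lambda\} & \text{if } z(R,\Omega)<0,
\end{cases}
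\]
where $\lambda\geq0$ is chosen so that these amounts add up to $\Omega$.

\medskip

Each amount is nondecreasing in $\lambda$, so all such choices of $\lambda$ give the same allocation.

\section{Characterization}

\begin{theorem}[\citealp{AB24}]\label{main}
A rule satisfies efficiency, the equal division guarantee, consistency, and non-obvious manipulability if and only if it is the uniform rule.
\end{theorem}

\begin{proof}
We begin with the routine check that $u$ satisfies the axioms. Let $(R,\Omega)\in\mathcal{E}^N$ and $n=|N|$. \emph{Efficiency} follows from the formula (if $z(R,\Omega)=0$, feasibility forces all agents to receive their peaks). For \emph{consistency}, if all the remaining agents receive their peaks, the reduced economy has zero excess demand and they receive their peaks again. Otherwise, excess demand keeps its sign and the same $\lambda$ works. Next, feasibility gives $\lambda\geq\frac{\Omega}{n}$ if $z(R,\Omega)\geq0$, and $\lambda\leq\frac{\Omega}{n}$ otherwise. Hence $u_i(R,\Omega)$ lies weakly between $\frac{\Omega}{n}$ and $p(R_i)$, so $u_i(R,\Omega)\mathrel{R_i}\frac{\Omega}{n}$. This bound implies the \emph{equal division guarantee}. It also implies \emph{non-obvious manipulability}: any report of agent $i$ yields $\frac{\Omega}{n}$ when all other peaks equal $\frac{\Omega}{n}$, and (ii) fails for $x'=\frac{\Omega}{n}$.

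Conversely, let $\varphi$ satisfy the four axioms. We show in three steps that $\varphi=u$.

\medskip
\noindent{\bfseries\boldmath Step 1: If $(R,\Omega)\in\mathcal{E}^N$ and $i\in N$, then $\varphi_i(R,\Omega)\mathrel{R_i}\frac{\Omega}{|N|}$.}
By the \emph{equal division guarantee}, a report with peak $\frac{\Omega}{|N|}$ gives agent $i$ that amount whatever the others report. If $\frac{\Omega}{|N|}\mathrel{P_i}\varphi_i(R,\Omega)$, this report satisfies both (i) and (ii), contrary to \emph{non-obvious manipulability}.

\medskip
\noindent{\bfseries\boldmath Step 2: Suppose that, in some economy, agent $i$ has preference $R_i$ and receives $a$, while another agent receives $b\neq a$. Then}
\begin{equation}\label{halving}
a\ \mathrel{R_i}\ \Bigl(a+\frac{b-a}{2^t}\Bigr)\qquad\text{for } t=1,2,\dots
\end{equation}
Let $j$ be the other agent, with preference $R_j$, and put $m=\frac{a+b}{2}>0$. By \emph{consistency},
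\[
\varphi_i(R_i,R_j,2m)=a.
\]
Step 1, applied to this two-agent economy, gives $a\mathrel{R_i}m$. This is \eqref{halving} for $t=1$.

Now take an agent $k\notin\{i,j\}$ and any $R_k\in\mathcal{SP}$ with peak $m$, and consider the economy $(R_i,R_j,R_k,3m)$. By the \emph{equal division guarantee}, agent $k$ receives $m$. Agents $i$ and $j$ thus share $2m$, so by \emph{consistency} agent $i$ receives $\varphi_i(R_i,R_j,2m)=a$. This economy therefore satisfies the hypothesis of Step 2 with $m$ in place of $b$. Since $m-a=\frac{b-a}{2}$, repeating the argument gives \eqref{halving} for every $t$.

\medskip
\noindent\textbf{Step 3: Concluding.}
Let $(R,\Omega)\in\mathcal{E}^N$ and $x=\varphi(R,\Omega)$. Suppose that $z(R,\Omega)\geq0$, and put $\lambda=\max_{j\in N}x_j$. By \emph{efficiency}, $x_i\leq\min\{p(R_i),\lambda\}$ for all $i\in N$. If the inequality were strict for some $i$, then for large $t$ we would have
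\[
x_i<x_i+\frac{\lambda-x_i}{2^t}<p(R_i).
\]
Agent $i$ would strictly prefer the middle term to $x_i$, contradicting Step 2 with $a=x_i$ and $b=\lambda$. Hence $x_i=\min\{p(R_i),\lambda\}$ for all $i\in N$.

If $z(R,\Omega)<0$, put $\lambda=\min_{j\in N}x_j$. The same argument with the inequalities reversed gives $x_i=\max\{p(R_i),\lambda\}$ for all $i\in N$. In both cases the amounts $x_i$ add up to $\Omega$, so $x=u(R,\Omega)$.
\end{proof}

\begin{remark}\label{scope}
Of each auxiliary preference, the proof specifies only the peak. Theorem \ref{main} therefore remains true if $\mathcal{SP}$ is replaced throughout by any subdomain in which every positive amount is the peak of some preference. Examples are the continuous single-peaked preferences and the symmetric ones, which rank amounts by their distance to the peak. Moreover, consistency is invoked only for reductions to two agents. Finally, any set of at least three potential agents suffices, because in Step 2 the agent who leaves in one round can return with a new preference as the next newcomer.
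\end{remark}

\begin{remark}
Non-obvious manipulability is used only in Step 1, whose conclusion is the equal division lower bound. That bound implies the equal division guarantee. Thus, in the settings of Remark \ref{scope}, Steps 2 and 3 also prove that $u$ is the only rule satisfying efficiency, the equal division lower bound, and consistency for two-agent reductions. This recovers, for single-valued rules, the characterization of \citet{dagan} recalled in the Introduction.
\end{remark}

The independence of the axioms is discussed in \citet{AB24}. We close by noting that, on $\mathcal{SP}$, the third potential agent in Remark \ref{scope} cannot be spared. With only two potential agents, every rule is \emph{consistent}. Take the economy with $\Omega=4$ and symmetric preferences with peaks $1$ and $4$, where $u$ selects $(1,3)$. Let $\varphi$ select $(\frac12,\frac72)$ there and agree with $u$ elsewhere. This rule is \emph{efficient} and meets the equal division lower bound. As in the first paragraph of the proof, it then satisfies the \emph{equal division guarantee} and \emph{non-obvious manipulability}, although $\varphi\neq u$.

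\end{document}
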